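# Linear-Time Search and the Limit of Stable Algorithms for Power Law Distributed Random SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform random $k$-SAT formulas have solutions up to clause-variable ratios of order $2^k$, but efficient algorithms are known to find them only up to about $2^k\ln k/k$. Power law random SAT was introduced to imitate industrial instances, which solvers handle far better. We ask how much the power law helps in finding a solution.

We consider clause length $k\ge4$, with the $i$-th variable drawn with probability proportional to $i^{-1/(\beta-1)}$. The exponent $\beta$ lies above the critical value $(2k-1)/(k-1)$. Equivalently, the *effective clause length* $\kappa=k(\beta-2)/(\beta-1)$ exceeds $1$.

We give a linear-time algorithm that knows the variable probabilities and, with probability $1-o(1)$, finds a satisfying assignment up to ratio $c\,2^k\ln(1+\kappa)/\kappa$. The constant $c>0$ is absolute. As $\kappa\to\infty$ the algorithm reaches $(1-o(1))2^k\ln\kappa/\kappa$. We prove that *stable* algorithms, a class that includes polynomials of degree $o(n)$, fail above $(1+o(1))2^k\ln\kappa/\kappa$. Solutions exist up to ratios of order $2^k$ throughout the range of exponents. In particular, for bounded $\kappa$, linear time suffices up to a fraction of the satisfiability threshold that does not depend on $k$.

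## 1 Introduction

SAT solvers routinely handle industrial formulas that are much larger than the hard random formulas they can solve. One visible difference between the two families is that variable occurrences in industrial formulas often follow a power law. This paper measures the effect of that single feature on the search for a satisfying assignment.

Throughout, a formula has $n$ variables and $m=\lfloor rn\rfloor$ clauses of length $k$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

**Uniform random SAT:** The satisfiability threshold of the uniform model is $2^k\ln2-O(k)$ [2]. Ding, Sly, and Sun [12] determined it for large $k$, and recent work treats every $k\ge3$ [9, 3].

Algorithms stop much earlier. The shortest clause heuristic of Chvátal and Reed [10] works up to ratios of order $2^k/k$. Coja-Oghlan's algorithm Fix [11] reaches $(1-o_k(1))2^k\ln k/k$, which is also where the solution space shatters [1]. Bresler and Huang [8] showed that low degree polynomials fail at about $4.911$ times this ratio. Huang and Sellke [18] strengthened this to degree $o(n)$ and success probability $o(1)$. Thus a factor of order $k/\ln k$ separates existence from known methods of search.

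**Power law random SAT:** The model is due to Ansótegui, Bonet, and Levy [4, 5]. Friedrich, Krohmer, Rothenberger, Sauerwald, and Sutton [13] found its critical exponent $\beta=(2k-1)/(k-1)$. Below it, formulas are a.a.s. unsatisfiable at every constant ratio. Above it, their Clause Shrinking Algorithm keeps the two least frequent variables of each clause, and it succeeds if $r$ is a sufficiently small constant depending on $k$ and $\beta$.

Later work studied the sharpness of the satisfiability threshold [14], its location for $k=2$ [15], and the resolution complexity of unsatisfiable formulas [7]. Omelchenko and Bulatov [19] studied satisfiability and search in the related configuration model. To our knowledge, it was open whether a power law changes the order of the gap between existence and search.

**Our results:** Our bounds are expressed through
$$\kappa:=k\,\frac{\beta-2}{\beta-1}.$$
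The condition $\beta>(2k-1)/(k-1)$ is equivalent to $\kappa>1$. A typical clause has $\Theta(\kappa)$ of its variables in the less frequent half, and the least frequent variable occurs about $\kappa r$ times. In the uniform model, both quantities have $k$ in place of $\kappa$.

In Section 3 we prove the following.

**Theorem 3.1.** *There is an absolute constant $c>0$, and for each $\varepsilon\in(0,1)$ a constant $\kappa_0(\varepsilon)$, with the following property. Let $\Phi$ be a power law random $k$-SAT formula (Definition 2.1) with $k\ge4$ and $\kappa>1$. Suppose that*

*(a) $r\le c\,2^k\ln(1+\kappa)/\kappa$, or*

*(b) $\kappa\ge\kappa_0(\varepsilon)$ and $r\le(1-\varepsilon)2^k\ln\kappa/\kappa$.*

*Then Algorithm 1, given the variable probabilities and suitable parameters, a.a.s. finds a satisfying assignment in time $O(n+km)$.*

The first moment method shows that $\Phi$ is a.a.s. unsatisfiable for $r\ge2^k\ln2$ (see [13]). Section 4 shows that this has the right order, uniformly in $\beta$.

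**Theorem 4.1.** *A power law random $k$-SAT formula with $k\ge4$, $\kappa>1$ and $r\le10^{-7}\,2^k$ is a.a.s. satisfiable.*

Call an algorithm *stable* if resampling one random clause changes $o(n)$ of its output bits in expectation. Section 5 shows that the ratio in Theorem 3.1(b) is also the limit of such algorithms.

**Theorem 5.1.** *For each $\varepsilon\in(0,1)$ there are $\delta>0$ and $\kappa_1$ such that the following holds for power law random $k$-SAT with $\kappa\ge\kappa_1$.*

*(a) If $r\ge(1+\varepsilon)2^k\ln\kappa/\kappa$, then the output of every stable algorithm a.a.s. violates more than $\delta2^{-k}m$ clauses.*

*(b) If $r\le(1-\varepsilon)2^k\ln\kappa/\kappa$, then the output of some stable algorithm a.a.s. violates at most $\delta2^{-k}m$ clauses.*

Together, the theorems replace the gap $k/\ln k$ of the uniform model by $\kappa/\ln(1+\kappa)$. Table 1 shows the two extreme regimes.

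| Variable distribution | Satisfiable up to | Solved efficiently up to |
|---|---|---|
| uniform [2, 11] | $\Theta(2^k)$ | $(1-o(1))\,2^k\ln k/k$ |
| power law, fixed $\beta>2$ | $\Theta(2^k)$ | $(1-o(1))\,\frac{\beta-1}{\beta-2}\,2^k\ln k/k$ |
| power law, $\frac{2k-1}{k-1}<\beta\le2+O(1/k)$ | $\Theta(2^k)$ | $\Theta(2^k)$ |

**Table 1:** Clause-variable ratios as $k\to\infty$.

**Techniques:** The algorithm combines three known rules: serve clauses of length two at once [10], prefer infrequent variables [13], and flip variables whose flip violates no clause [11]. The main work is to control propagation across all scales of the power law, with constants that do not deteriorate as $k\to\infty$ and $\kappa\to1$.

The lower bound is an overlap gap argument [16] along a path of correlated formulas, as in [22, 8, 18]. It uses a tree-like family of assignments, as does the branching overlap gap property [17]. We extract this family from a single path by last exit times. The argument applies to a wide class of variable distributions (Theorem 5.2), including the uniform one.

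## 2 Definition of the Model and Preliminaries

We use the concrete power law of [13], but number the variables by *decreasing* probability. For $\beta>2$ put
$$\gamma:=\frac{\beta-2}{\beta-1},\qquad \kappa=k\gamma,\qquad \rho:=2^{-k}r .$$

**Definition 2.1 (Power Law Random $k$-SAT).** Let $p_i=i^{\gamma-1}/H$, where $H=\sum_{i\le n}i^{\gamma-1}$. The formula $\Phi$ is a list of $m$ independent clauses. A clause consists of $k$ independent samples from $\vec p$, conditioned on being distinct, and each is negated independently with probability $1/2$.

The *mass* of a set $S$ of variables is $p(S)=\sum_{i\in S}p_i$, and $P_j:=p_1+\dots+p_j$. Variables with larger index are *lighter*. Since $p_1=o(1)$, the $k$ samples are distinct with probability $1-o(1)$.

**Lemma 2.1.** *The following hold uniformly in $j$.*

*(a) $p_j\le P_j/j$, $\;p_j\le2p_{j+1}$, and $P_j\le(1+o(1))(j/n)^\gamma$.*

*(b) $\gamma/n\le p_j\le(1+o(1))\frac\gamma nP_j^{1-1/\gamma}$.*

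*(c) For $\eta\in(0,1)$, let $j(\eta)$ be the largest $j$ with $P_j\le1-\eta\gamma$. The variables after $j(\eta)$ have total mass between $\eta\gamma$ and $\eta\gamma+o(1)$. Each has mass at most $(1+o(1))\frac{\gamma}{(1-\eta)n}$.*

*Proof.* Comparison with an integral gives $n^\gamma-1\le\gamma H\le n^\gamma$ and $\gamma HP_j\le j^\gamma$. With the definition of $p_j$, this yields (a) and the lower bound in (b). Raising $\gamma HP_j\le j^\gamma$ to the negative power $1-1/\gamma$ gives $p_j\le\gamma(\gamma H)^{-1/\gamma}P_j^{1-1/\gamma}$, which is the upper bound. For (c), apply (b) with $P_j>1-\eta\gamma\ge(1-\eta)^\gamma$. ∎

**Poissonization.** Our algorithms first draw a Poisson number $m'$ with mean $m+m^{2/3}$ and append $m'-m$ independent clauses. They give up if $m'\notin[m,2m]$, which has probability $o(1)$.

We may therefore treat the formula as a Poisson process of ordered $k$-tuples of literals, each with a uniform *label* in $[0,1]$, listed by increasing label. A tuple on the variables $i_1,\dots,i_k$ with given signs has intensity at most
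$$M\,p_{i_1}\cdots p_{i_k},\qquad\text{where } M=(1+o(1))\rho n. \tag{2.1}$$
We expose regions of this space adaptively. Outside the exposed regions, the process remains Poisson with its original intensity.

We also use a standard form of the Chernoff bound. Let $X$ be an adapted increasing jump process that starts at $0$, has jumps at most $q$, and has compensator $A\le\mu$. Then
$$\Pr[X\text{ reaches }h]\le(e\mu/h)^{h/q}. \tag{2.2}$$
For $h>\mu$ this follows from the supermartingale $\exp(tX-(e^{tq}-1)A/q)$ with $e^{tq}=h/\mu$. For $h\le\mu$ it is trivial.

## 3 Small Clause-Variable Ratios are Solvable in Linear Time

This section proves Theorem 3.1. The algorithm first fixes the frequent variables in order. Whenever a clause is left with two variables, it spends the lighter one on satisfying that clause. If $\kappa$ is large, it then treats the lightest variables by local search.

The algorithm maintains an assignment, initially all $0$. A variable is first *fresh*, then *queued*, and finally *locked*. Its value can change only at the moment it is locked. A clause is *secured* if it has a true literal on a locked variable. It is *served* once the algorithm has created queue entries on its behalf. An unlocked variable $x_i$ is *free* if no unserved clause has $\bar x_i$ as its only true literal.

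---

**Algorithm 1** (parameters $j_0$ and $L$)

*Procedure Propagate.* While the first-in-first-out queue is not empty:

1. Remove the first entry, give its variable $x_i$ a value, and lock $x_i$. The value depends on the type of the entry:
   - for *set to $v$*, it is $v$;
   - for *try*, it is $1$ exactly if $x_i$ is free;
   - for *backup for $C$*, it is $1$ exactly if $C$ is not secured.
2. Go through the unserved, unsecured clauses that contain $x_i$ and have exactly two unlocked variables. Call these clauses *short*. If both variables are queued, **fail**. Otherwise, serve the clause by queueing its lightest fresh variable, to be set to the satisfying value.

*Phase 1.* For $j=1,\dots,j_0$: if $x_j$ is fresh, queue it to be set to $0$ and call Propagate.

*Phase 2.* Make a list of all violated clauses. Whenever a *set* or *backup* entry changes a variable to $1$ in this phase (a *forced flip*), make a further list of the clauses that become violated by it. Scan the lists in order of creation. On meeting a clause $C$ that is currently violated and has $f$ fresh variables, serve it as follows. Queue $\min\{L,f-1\}$ of these variables as *try*, then one more as *backup for $C$*, and call Propagate.

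---

**Lemma 3.1.** *Algorithm 1 runs in time $O(n+km)$. Unless it fails, it satisfies $\Phi$.*

*Proof.* The fresh variables of a violated clause occur positively in it. Hence every served clause is secured by the time the queue is empty. Variables are locked one at a time, so at such a time every unsecured clause has at least three fresh variables.

A clause that is violated at the end was therefore never served. A *try* entry never makes an unserved clause violated. So the clause has been violated without interruption since the start of Phase 2 or since some forced flip. It would have been served when the corresponding list was scanned, a contradiction.

For the running time, store for each clause its numbers of true literals and of unlocked variables, and whether it is served or secured. The occurrences of each variable are visited $O(1)$ times, and each clause is served at most once. ∎

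We expose only what the algorithm asks for:

- in step 2, the short clauses, by increasing label;
- in a *try*, the clauses whose only true literal is $\bar x_i$;
- in a scan, the currently violated clauses of the list, by increasing label.

Every clause found in this way is served or secured at once. In particular, a failed *try* locks $x_i$ at $0$, which secures all clauses it found. Thus the clauses that are neither served nor secured are always unexposed, and (2.1) applies to them.

We run a clock during Propagate. Step 2 for $x_i$ takes $p_i$ units of time, during which the labels run from $0$ to $1$. If the locked mass is $\theta$, then short clauses with unlocked variables $x_a,x_b$ arrive at rate at most
$$4Mk^3\theta^{k-3}p_ap_b. \tag{3.1}$$
Here $k^3$ bounds the choices of positions for $x_i,x_a,x_b$, and $4$ counts the signs of $x_a,x_b$. All other signs are determined, because the locked literals are false.

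**Lemma 3.2.** *Consider a call of Propagate that starts with queued mass at most $Q_0$, and in which all unlocked variables have mass at most $q$. Suppose that, up to some stopping time, $4Mk^3\theta^{k-3}\le\lambda$ and mass is queued at expected rate at most $1/4$. Then the conditional probability of failing up to that time is at most $\lambda(Q_0+q)^3$.*

*Proof.* Let $Q$ be the queued mass plus the time left in the current step, and let $V=Q+q$. Between jumps, $V$ decreases at unit speed. A jump of size $p\le q\le V$ increases $V^3$ by at most $7pV^2$. So $V^3$ has drift at most $-3V^2+\frac74V^2\le-V^2$, and therefore $\mathbb E\int V^2\,dt\le(Q_0+q)^3$. By (3.1), failures occur at rate at most $\lambda Q^2$. ∎

The next lemma is the core of the analysis. Because of the power $\theta^{k-3}$ in (3.1), we must keep the locked mass within a factor $1+1/k$ of $P_j$ in every round $j$. Put
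$$s:=\tfrac{k-3}2\ge\tfrac k8,\qquad \nu:=\min\{k-1/\gamma,\ s/2\},\qquad R_j:=1400\,\rho\kappa\,P_j^{\nu}.$$
Note that $\nu>0$ because $\kappa>1$.

**Lemma 3.3.** *Let $k\ge4$, $\kappa>1$ and $R_{j_0}\le1/100$. Then a.a.s. Phase 1 does not fail and ends with locked mass at most $(1+1/k)P_{j_0}$.*

*Proof.* Let $\varphi_j$ be the mass of the non-fresh variables with index above $j$. Stop the process as soon as $\varphi_j>P_j/k$ in some round $j$. Before that, $\theta\le(1+1/k)P_j$ in round $j$, so the prefactor in (3.1) is at most $\lambda_j:=4eMk^3P_j^{k-3}$.

*Queueing rates.* In round $i$, a variable $x_a$ with $a>i$ can be queued only by a short clause whose other unlocked variable is queued or has index between $i$ and $a$. These variables have mass at most $P_a-P_i+P_i/k$. Write $z=P_i/P_a$. The contribution of $x_a$ to the expected rate at which mass is queued is then at most
$$\lambda_ip_a^2\Big(P_a-P_i+\frac{P_i}k\Big)\le4ek\cdot\big(kMp_aP_a^{k-1}\big)\cdot\frac{p_a}{P_a}\cdot z^{2s}\big(1+k(1-z)\big).$$
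Lemma 2.1(b) gives $kMp_aP_a^{k-1}\le(1+o(1))\rho\kappa P_a^\nu$. Since $k\le8s$, we also have
$$z^s(1+k(1-z))\le8e^{-s(1-z)}(1+s(1-z))\le8.$$
So the contribution is at most $(32e+o(1))\,k\rho\kappa\,P_i^s\,p_aP_a^{\nu-s-1}$. Moreover,
$$\sum_{a>j}p_aP_a^{\nu-s-1}\le\int_{P_j}^\infty t^{\nu-s-1}dt\le\frac{16}kP_j^{\nu-s}.$$
As $512e<1400$, for all $i\le j$ the mass with index above $j$ is queued in round $i$ at expected rate at most
$$R_j\,(P_i/P_j)^s. \tag{3.2}$$

*Failure.* By (3.2) with $i=j$, Lemma 3.2 applies to round $j$ with $Q_0=q=p_j$. By Lemma 2.1(a), the probability of failing before the stop is at most
$$\sum_j8\lambda_jp_j^3=O\Big(\sum_{j\le n}\frac{nP_j^k}{j^3}\Big)=O\Big(n^{1-\kappa}\sum_{j\le n}j^{\kappa-3}\Big)=o(1).$$

*Stopping.* Let $T_i$ be the duration of round $i$ in the stopped process. All variables with index below $i$ are locked before round $i$. Hence $T_i+\dots+T_j\le P_j-P_{i-1}+P_j/k$. Summation by parts gives
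$$\sum_{i\le j}T_i\Big(\frac{P_i}{P_j}\Big)^s\le\frac{P_j}k+\sum_{i\le j}p_i\Big(\frac{P_i}{P_j}\Big)^s\le P_j\Big(\frac{17}k+\frac1j\Big).$$
The last step uses $p_j\le P_j/j$ and $\sum_{i<j}p_iP_i^s\le2\sum_{i<j}p_{i+1}P_i^s\le2P_j^{s+1}/(s+1)$.

By (3.2), the compensator of $\varphi_j$ up to the end of round $j$ is at most $R_jP_j(17/k+1/j)$. The jumps of $\varphi_j$ are at most $P_j/j$. By (2.2), we stop in round $j$ with probability at most
$$\big(eR_j(17+k/j)\big)^{j/k}.$$
For $k\le j\le j_0$ this is at most $2^{-j/k}$. For each fixed $j$ it tends to $0$, because $P_j\to0$ and $\nu>0$. By dominated convergence, the sum over $j$ is $o(1)$. ∎

If $\kappa\ge2$, then $\nu=s/2\ge k/16$. With Lemma 2.1(c) we obtain the following.

**Corollary 3.1.** *Let $k\ge4$, $\kappa\ge2$, $j_0=j(\eta)$ and $1400\rho\kappa e^{-\eta\kappa/16}\le1/100$. Then a.a.s. Phase 1 does not fail and leaves fresh mass at least $(\eta\kappa-1)/k$.*

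*Proof of Theorem 3.1.* We begin with (b). All estimates are for $\kappa$ large in terms of $\varepsilon$, and then for $n$ large. Set
$$\eta=\varepsilon/2,\quad j_0=j(\eta),\quad W=\eta\kappa,\quad D=(1-\eta)\ln\kappa,\quad L=\lceil e^D\ln\kappa\rceil .$$
Corollary 3.1 applies. Let $q=O(1/n)$ be the largest mass of a variable after $j_0$. Since $1-\varepsilon<(1-\eta)^2$, Lemma 2.1(c) gives
$$kMq\le D. \tag{3.3}$$

Stop Phase 2 once it has queued more than $4LM$ variables. By (3.3), their mass is at most $4LD/k+o(1)$. We have $4LD\le8\kappa^{1-\eta}\ln^2\kappa\le W/2-2$. So until the stop, the unlocked mass $u$ satisfies $W/2\le ku\le2W$. We bound three kinds of events.

1. *Short clauses.* By (3.1), the expected number produced by locking one variable is at most
$$2(kMq)(ku)^2(1-u)^{k-3}\le8DW^2e^{-W/8}\le\kappa^{-3}.$$
The same expression bounds the expected rate at which Propagate queues mass.

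2. *Clauses served in a scan.* Within a list, the variables of a tuple determine its signs. By (2.1), served clauses appear at rate at most $M$ per unit of label in the first list, and at rate at most $kMq\le D$ in each later list. For clauses with at most $L$ fresh variables, these bounds improve by the factor $\Pr[\mathrm{Bin}(k-1,u)\le L]$. The binomial has mean at least $3W/8$, and $L\le W/8$. So this factor is at most $e^{-3W/64}\le1/\kappa$.

3. *Backups.* The region exposed by a *try* has intensity at most $kMq\le D$. So each *try* succeeds with conditional probability at least $e^{-D}$. A clause that receives $L$ tries needs its backup with probability at most $(1-e^{-D})^L\le1/\kappa$.

Let $S$, $X$ and $F$ count the short clauses, the clauses served in scans, and the forced flips of the stopped phase. Each count bounded in items 1–3 differs from its compensator by a martingale of variance $O(n)$. Hence a.a.s., up to additive terms $o(n)$,
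$$S\le4LM\kappa^{-3}\le\frac M\kappa,\qquad X\le M+DF,\qquad F\le S+\frac2\kappa(M+DF).$$
It follows that $F\le6M/\kappa+o(n)$, and then that $X\le3M/2$. The number of queued variables is at most $(L+1)X+S<4LM$. So a.a.s. the stop never occurs.

There are $O(n)$ calls of Propagate before the stop. By item 1 and Lemma 3.2, each fails with probability at most $4Mk^3((L+2)q)^3=O(n^{-2})$. Lemma 3.1 now gives (b).

For (a) with $\kappa\ge\kappa_0(1/2)$, use (b) with $\varepsilon=1/2$ and any $c\le1/4$. For smaller $\kappa$, take $j_0=n$, so that Phase 1 locks every variable. Then $R_n=1400\rho\kappa\le1400\,c\ln(1+\kappa_0(1/2))$. This is at most $1/100$ for a small absolute constant $c$, and Lemmas 3.3 and 3.1 apply. ∎

## 4 Ratios of Order $2^k$ are Satisfiable

To prove Theorem 4.1, we let Phase 1 dispose of the frequent variables. We then apply the second moment method to the rest, weighting assignments as Achlioptas and Peres [2] do. Our weights have no Fourier terms of degree one or two, so the second moment ratio tends to $1$.

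*Proof of Theorem 4.1.* Let $\rho\le10^{-7}$. If $\kappa<4$, then Lemma 3.3 applies with $j_0=n$ and we are done.

Otherwise apply Corollary 3.1 with $\eta=1/2$. Its hypothesis holds because $\kappa e^{-\kappa/32}\le32/e$. Condition on a successful Phase 1 that leaves fresh mass $u\ge\gamma/4$. By Lemma 2.1(c), the normalized masses $\tilde p_i=p_i/u$ of the fresh variables are at most $9/n$.

Every unsecured clause has at least three fresh variables, and the region of such tuples is unexposed. Add independent clauses so that (2.1) holds with equality for all unsecured tuples with at least three fresh positions, now allowing repeated variables. Then delete the locked literals. It suffices to satisfy the resulting formula.

For $3\le j\le k$, the number of its clauses of length $j$ is Poisson with mean $M2^jb_j$, where $b_j=\binom kju^j(1-u)^{k-j}$. All literals are independent, with variables drawn from $\tilde p$ and uniform signs.

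Let $C$ be a clause of length $j$, and let $\sigma$ assign the fresh variables. Put $z_t=1$ if the $t$-th literal of $C$ is false under $\sigma$, and $z_t=-1$ otherwise. Let $N_j\ge2^{j-3}$ be the number of sets $I\subseteq[j]$ with $|I|\ge3$. Define
$$f_C(\sigma)=1-\frac1{N_j}\sum_{|I|\ge3}\ \prod_{t\in I}z_t,\qquad Z=\sum_\sigma\prod_Cf_C(\sigma).$$
Then $f_C\ge0$, and $f_C(\sigma)=0$ if $\sigma$ violates $C$. So $Z>0$ implies satisfiability.

We have $\mathbb Ef_C(\sigma)=1$. With $\omega=\sum_i\tilde p_i(-1)^{\sigma_i+\sigma_i'}$, independence of the signs gives
$$\mathbb E[f_C(\sigma)f_C(\sigma')]=1+N_j^{-2}\sum_{|I|\ge3}\omega^{|I|}\le1+2^{3-j}|\omega|^3 .$$
The generating function of the Poisson distribution and $\sum_jb_j\le1$ yield
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E_{\sigma,\sigma'}\exp\big(8M|\omega|^3\big),$$
where $\sigma,\sigma'$ are independent and uniform.

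Hoeffding's inequality gives $\Pr[|\omega|\ge x]\le2e^{-nx^2/18}$. Thus $M|\omega|^3\to0$ in probability. Moreover, $\exp(8M|\omega|^3)\le\exp(n\omega^2/100)$, which is bounded in $L^2$. So the ratio tends to $1$, and $Z>0$ a.a.s. by Chebyshev's inequality. ∎

## 5 Large Clause-Variable Ratios are Hard for Stable Algorithms

Our notion of stability is a form of average sensitivity [21]. It places no restriction on running time.

**Definition 5.1 (Stable Algorithm).** Obtain $\Phi'$ from $\Phi$ by resampling one uniformly chosen clause. A randomized algorithm with output in $\{0,1\}^n$ is *stable* if its outputs on $\Phi$ and $\Phi'$, computed with the same random bits, have expected Hamming distance $o(n)$.

For example, let $g(\Phi)\in\mathbb R^n$ satisfy $\mathbb E\|g\|^2=O(n)$ and have degree $d=o(n)$, meaning that it is a sum of functions of at most $d$ clauses each. The Efron–Stein decomposition gives
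$$\mathbb E\|g(\Phi)-g(\Phi')\|^2\le\frac{2d}m\,\mathbb E\|g\|^2=o(n).$$
Rounding the coordinates at independent uniform thresholds in $[-1,1]$, as in [18], therefore gives a stable algorithm.

We derive Theorem 5.1(a) from a criterion for general variable distributions. For this part we use exactly $m$ clauses and put $M:=2^{-k}m$. A fixed assignment violates about $M$ clauses and has about $\sum_ie^{-kMp_i}$ free variables. Roughly, the criterion says that stable algorithms fail when the second number is much smaller than the first.

**Theorem 5.2.** *For each $\eta\in(0,1)$ there are $\delta>0$ and $k_0$ with the following property. Let $k\ge k_0$. In Definition 2.1, replace $\vec p$ by any sequence of distributions for which sets of $o(n)$ variables have mass $o(1)$. Suppose that for all large $n$,*
$$\sum_{i=1}^n\exp\big(-(1-\eta)kMp_i\big)\le\delta M. \tag{5.1}$$
*Then the output of every stable algorithm a.a.s. violates more than $\delta M$ clauses.*

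We fix the constants in the following order:

- $y=\eta/10$;
- an integer $J$ with $6Jy^2\ge Y+7$, where $Y=\ln(2J/y^2)$;
- $\delta>0$ with $\delta\,(2^J+1+J\ln(1/y))\le1$;
- $k_0$ with $(2k+2)J2^{-k}\le y^2/4$ for all $k\ge k_0$.

Let $N$ be the power of two with $k+1\le N<2k+2$. From $1\le x+e^{-x}$ and (5.1) we get $n\le(k+1)M\le NM$.

Let $\tau\to0$ with $n\tau\to\infty$, and put
$$T=\lceil N(2Jy+Y+\log_2N+1)/\tau\rceil=o(n).$$
Start from $\Phi_0=\Phi$. For $1\le t\le T$, obtain $\Phi_t$ from $\Phi_{t-1}$ by resampling each of the $m$ clause slots independently with probability $1-e^{-\tau}$. Given assignments $\sigma_0,\dots,\sigma_T$, define a metric on times by
$$\Delta(t,t')=\tau|t-t'|+k\,p\big(\{i:\sigma_t(i)\ne\sigma_{t'}(i)\}\big).$$
The assignments form a *good path* if each $\sigma_t$ violates at most $\delta M$ clauses of $\Phi_t$, and $\Delta(t-1,t)\le y^2$ for all $t$.

We show that good paths are exponentially unlikely. The first step is deterministic. For distinct $a,b\in\{0,\dots,N-1\}$, let $h(a,b)$ be the least $h\ge1$ with $\lfloor a/2^h\rfloor=\lfloor b/2^h\rfloor$.

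**Lemma 5.1.** *Every good path has successive groups $G_0,\dots,G_{N-1}$ of $J+1$ times each, with the following properties.*

*(a) Let $t_0<\dots<t_J$ be a group, and let $U_j$ be the set of variables on which $\sigma_{t_0},\dots,\sigma_{t_j}$ do not all agree. For $1\le j\le J$,*
$$y\le\tau(t_j-t_{j-1})+k\,p(U_j\setminus U_{j-1})\le y+y^2 .$$

*(b) If $t\in G_a$ and $t'\in G_b$ with $a\ne b$, then $\Delta(t,t')\ge Y+h(a,b)$.*

*(c) For $b\ge1$, the first time of $G_b$ is within distance $Y+h(b-1,b)+1$ of a time in an earlier group.*

*Proof.* Extend the path by $\sigma_t=\sigma_T$ for $t>T$. Given $t_0,\dots,t_{j-1}$, consider the quantity in (a) as a function of the candidate time $t_j$. It is $0$ at $t_{j-1}$, changes by at most $y^2$ per step, and tends to infinity. Let $t_j$ be the first time at which it is at least $y$. This gives (a).

Start $G_0$ at $s_0=0$. For $b\ge1$, let $s_b-1$ be the *last* time $t$ such that
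$$\Delta(t,t')<Y+h(a,b)\quad\text{for some }a<b\text{ and }t'\in G_a,$$
and start $G_b$ at $s_b$. The final time of $G_{b-1}$ is such a time $t$, so $G_b$ comes after $G_{b-1}$. Property (b) is immediate.

Let $a,t'$ witness the time $s_b-1$. Suppose that $h(a,b)>h(b-1,b)$. Then $a<b-1$ and $h(a,b-1)=h(a,b)$. The definition of $s_{b-1}$ now forces $s_b-1<s_{b-1}$, a contradiction. So $h(a,b)\le h(b-1,b)$, and (c) follows.

Finally, a group lasts at most $2Jy/\tau$ steps. By (c), the next one starts at most $(Y+\log_2N+1)/\tau$ steps later. So all chosen times are at most $T$. ∎

**Lemma 5.2.** *For large $n$, a good path exists with probability at most $e^{-n}$.*

*Proof.* A *configuration* is a choice of groups of times, with an assignment for each chosen time, that satisfies (a)–(c). We take a union bound over configurations.

*Counting.* Consider the sets $S$ with $kp(S)\le x$, with one of $K$ marks on each element. By (5.1), their number is at most
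$$e^{(1-\eta)Mx}\prod_i\big(1+Ke^{-(1-\eta)kMp_i}\big)\le\exp\big(M((1-\eta)x+K\delta)\big). \tag{5.2}$$

There are $e^{o(n)}$ choices for the times and for the earlier times named in (c). There are $2^n\le e^{MN}$ choices for the very first assignment.

We count the first assignments of the later groups by (c) and (5.2) with $K=1$. Since $\sum_bh(b-1,b)\le2N$, they contribute a factor of at most $\exp(MN(Y+3+\delta))$.

The rest of a group is determined by $U_J$ and one of $2^J$ patterns for each of its variables. By (a), $kp(U_J)\le J(y+y^2)$. Using (5.2) and $(1-\eta)(1+y)\le1-9y$, the number of configurations is at most
$$\exp\Big(MN\big[Jy(1-9y)+Y+4+(2^J+1)\delta\big]+o(n)\Big). \tag{5.3}$$

*Probability.* Fix a configuration and a clause slot. For each group and each $1\le j\le J$, consider the event that both of the following hold:

- the clause in the slot at time $t_j$ is violated by $\sigma_{t_j}$;
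- the slot was resampled in $(t_{j-1},t_j]$, or this clause contains a variable of $U_j\setminus U_{j-1}$.

Signs are uniform and independent of the variables. So by (a), each of these $NJ$ events has probability at least $2^{-k}(1-e^{-y}-o(1))$.

Take two of the events, at times $t<t'$. The probability that both hold and the slot is resampled in $(t,t']$ is at most $4^{-k}$. If the slot is not resampled, there are two cases.

- The times are in the same group. Then the two events exclude each other. Indeed, the later one requires the clause to contain a variable on which $\sigma_{t'}$ differs from all earlier assignments of the group.
- The times are in different groups. Both events can hold only if the clause is violated by $\sigma_t$ and avoids all variables on which the two assignments differ. This case contributes probability at most $(1+o(1))2^{-k}e^{-\Delta(t,t')}$.

For each $b$ there are $2^{h-1}$ indices $a$ with $h(a,b)=h$, and $\sum_{h\ge1}2^{h-1}e^{-h}<2$. By (b) and Bonferroni's inequality, at least one of the events holds with probability at least
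$$NJ2^{-k}\big(1-e^{-y}-2Je^{-Y}-NJ2^{-k}-o(1)\big)\ge NJ2^{-k}y(1-2y).$$

Let $B$ be the number of slots in which this happens. It is binomial with mean at least $MNJy(1-2y)$. If the configuration lies on a good path, then $B\le NJ\delta M$. By Markov's inequality for $y^B$, this has probability at most
$$y^{-NJ\delta M}e^{-(1-y)\mathbb EB}\le\exp\Big(-MN\big[Jy(1-3y)-J\delta\ln(1/y)\big]\Big). \tag{5.4}$$

By the choice of $J$ and $\delta$, the product of (5.3) and (5.4) is at most $\exp(-2MN+o(n))\le e^{-n}$. ∎

The passage from paths to algorithms follows Huang and Sellke [18]. We use the Blakley–Roy inequality [6]: if $K$ is a symmetric matrix and $v$ a unit vector, both with nonnegative entries, then $\langle v,K^tv\rangle\ge\langle v,Kv\rangle^t$ for every positive integer $t$.

*Proof of Theorem 5.2.* Let $d_n=o(n)$ be the expected Hamming distance in Definition 5.1, and take $\tau=(n(d_n+1))^{-1/2}$. Resampling the slots one by one shows that the outputs on $\Phi_0$ and $\Phi_1$ have expected Hamming distance at most $\tau md_n=o(n)$. By the assumption on $\vec p$, these outputs a.a.s. satisfy $\Delta(0,1)\le y^2$.

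Say that the algorithm *succeeds* if its output violates at most $\delta M$ clauses, and fix its random bits. Call a step of the chain *good* if the algorithm succeeds at both ends and the step has $\Delta$-length at most $y^2$. Let $\alpha$ be the probability that the first step is good.

The chain is reversible with respect to the law $\pi$ of $\Phi$. Apply the Blakley–Roy inequality with $v=\sqrt\pi$ and with the symmetrized transition matrix restricted to good steps. It shows that the outputs form a good path with probability at least $\alpha^T$. By Lemma 5.2, $\alpha\le e^{-n/T}=o(1)$, uniformly in the random bits.

A step consists of two half steps with parameter $\tau/2$. Given the intermediate formula, $\Phi_0$ and $\Phi_1$ are independent and identically distributed. Jensen's inequality, averaging also over the random bits, gives
$$\Pr[\text{success}]^2\le\Pr[\text{success on }\Phi_0\text{ and }\Phi_1]\le\mathbb E\alpha+\Pr[\Delta(0,1)>y^2]=o(1).\qquad∎$$

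*Proof of Theorem 5.1.* (a) Take $\eta=\varepsilon/(1+\varepsilon)$, and $\delta$ from Theorem 5.2. By Lemma 2.1(a), sets of $o(n)$ variables have mass $o(1)$. By Lemma 2.1(b) and $\rho\kappa\ge(1+\varepsilon)\ln\kappa$,
$$\frac1M\sum_ie^{-(1-\eta)kMp_i}\le(1+o(1))\frac{e^{-(1-\eta)\rho\kappa}}{\rho}\le\frac{1+o(1)}{\ln\kappa}.$$
For large $\kappa$ this is below $\delta$, and $k>\kappa\ge k_0$. So Theorem 5.2 applies.

(b) Return to the Poisson formula, with $M$ as in (2.1) and $\eta,j_0,q,D$ as in the proof of Theorem 3.1(b). Start from the all-$0$ assignment. For $j=j_0+1,\dots,n$, flip $x_j$ to $1$ unless some clause has $\bar x_j$ as its only true literal.

A clause found in a test keeps its true literal forever, so it cannot affect a later test. By (3.3), each tested variable is thus flipped with conditional probability at least $e^{-D}$. By Azuma's inequality, the flipped mass is a.a.s. at least $e^{-D}\eta\gamma/2$.

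No flip violates a clause. The clauses violated at the end are therefore the all-positive clauses that avoid the flipped variables. No test exposes an all-positive clause, so their number is conditionally Poisson with mean at most
$$M\exp(-ke^{-D}\eta\gamma/2)=M\exp(-\eta\kappa^\eta/2)\le\delta M/2$$
for large $\kappa$. This gives the claimed bound.

It remains to check stability. Suppose the runs on $\Phi$ and $\Phi'$ differ at $x_j$. Then $x_j$ lies in the old or the new clause, or it shares another clause with an earlier tested variable at which the runs differ. So $x_j$ ends an increasing sequence of tested variables that starts in the old or the new clause, and in which consecutive variables share one of the other clauses. In a shortest such sequence these clauses are distinct.

There are at most $2m$ clauses, and each contains two given tested variables with probability at most $2k^2q^2$. The expected number of such sequences is hence at most
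$$2k\sum_{t\ge0}\frac{n^t}{t!}(4mk^2q^2)^t=O(1).\qquad∎$$

## 6 Discussion of the Results

For fixed $\beta>2$ and large $k$, the power law multiplies the reach of search by $(\beta-1)/(\beta-2)$, and a wide satisfiable range remains closed to stable algorithms. This range shrinks to at most a constant factor when $\kappa$ is bounded, that is, when $\beta$ lies within $O(1/k)$ above the critical exponent of [13]. Our algorithm obtains this gain by fixing the frequent variables first and leaving the infrequent ones to absorb the consequences.

The same exponent appears in coding theory. In Shokrollahi's capacity-approaching erasure codes with check degree $k$ [20], the variable degrees follow a truncated power law with exponent $2+1/(k-1)=(2k-1)/(k-1)$. There, too, this degree distribution brings a linear-time algorithm close to the information-theoretic limit.

Our lower bound concerns stable algorithms only, and we do not claim that Algorithm 1 itself is stable. The leading constant is determined only as $\kappa\to\infty$, and we have not optimized the absolute constants. The case $k=3$ is excluded because Lemma 3.3 needs $s>0$.

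The main open question is whether the remaining constant factor disappears. As $\beta$ decreases to $(2k-1)/(k-1)$, can a polynomial-time algorithm succeed up to a fraction of the satisfiability threshold that tends to $1$?
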